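# Universal Approximation by Passive Oscillator Networks with Weak Disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

Physical reservoir computing drives an untrained physical system with a signal and trains only a linear readout. For networks of masses and springs, existing universality theorems require either a nonlinear readout or specially designed one-directional couplings. Whether an untrained passive body with reciprocal couplings and a linear readout is universal has remained open. This study answers the question affirmatively for damped oscillators with an arbitrary analytic nonlinearity, joined by linear springs on any connected graph of polynomial growth. The only mechanical disorder needed is an independent perturbation of the ground stiffnesses. It may be arbitrarily small, provided that it has infinitely many possible values. For every fading memory operator and every accuracy, a network of $N$ masses admits a linear readout that attains this accuracy uniformly over inputs and over all time, except with probability exponentially small in $N$. The readout weights are $O(1/N)$, so independent sensor noise averages out. A single infinite network is almost surely universal for all targets at once. Neither the input amplitude nor any mechanical parameter depends on the target or the accuracy.

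**Keywords:** Physical reservoir computing; Oscillator network; Universal approximation; Fading memory; Disorder

## 1. Introduction

Reservoir computing learns a mapping between temporal signals by driving a fixed dynamical system and fitting a readout to its state (Jaeger, 2001; Maass et al., 2002). Because the system is never trained, it can be a physical object. Because the readout is linear, training reduces to linear regression. The object must then supply both the memory and the nonlinearity that the task requires.

Mechanical bodies are a prominent example. Hauser et al. (2011) emulated nonlinear filters with simulated random networks of nonlinear springs and linear readouts. Nakajima et al. (2015) used a soft silicone arm as a reservoir, and Coulombe et al. (2017) computed with a simulated chain of Duffing oscillators. Tanaka et al. (2019) survey many other implementations.

The available theory does not cover such bodies. Boyd and Chua (1985) proved that linear filters followed by a *nonlinear* readout approximate every fading memory operator. The universality argument of Hauser et al. (2011) applies this result to uncoupled linear springs, while their nonlinear networks with linear readouts are supported by simulations. The recent representation of Wu and Sepulchre (2026) also uses a nonlinear readout. Echo state networks are universal with linear readouts, but their weights are either designed (Grigoryeva and Ortega, 2018; Gonon and Ortega, 2021) or sampled within a specially structured directed architecture (Gonon et al., 2023; Li and Yang, 2022).

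For oscillators, the closest result is that of Lanthaler et al. (2023). They observed that forced harmonic oscillators compute the sine transform of the input history, and deduced that layered oscillator networks are universal on finite time intervals. Their weights are chosen for the target, and each layer drives the next without being driven back. A physical body offers neither freedom. Every spring acts on both of its ends, and the parameters are whatever the manufacturing process produced.

This study proves that a small amount of disorder removes both difficulties. Section 2 describes the network and states the results informally. Section 3 gives the formal statements and the supporting lemmas, and Section 4 discusses examples. There are three contributions.

1. Theorem 1 shows that large connected networks approximate any given fading memory operator with high probability, uniformly over an infinite time horizon. The shape, masses, dampings and coupling strengths are arbitrary within fixed bounds. This appears to be the first universality theorem for an untrained, passive and reciprocal oscillator network with a linear readout.
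2. Theorem 2 shows that one infinite network is almost surely universal for all targets and accuracies simultaneously. Corollary 1 extends both theorems to time-varying causal operators on finite intervals.
3. Lemmas 4 to 7 give a method for analyzing linear readouts of coupled systems. Weak disorder gives the readout access to very stiff springs, and a very stiff mass transmits signals in one direction to first order. This yields a space of readouts that is closed under delays and under multiplication by the input.

**Notations:** $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. In a graph, $i\sim j$ denotes adjacency, $\operatorname{dist}$ is the graph distance, and $\mathcal B(i,R)$ is the subgraph induced by the vertices within distance $R$ of $i$. The symbol $\|\cdot\|$ denotes a supremum norm or an operator norm. For a closed subspace $W\subset C(K)$ with $K$ compact, $\mu\perp W$ means that $\mu$ is a finite signed measure with $\mu(X):=\int X\,d\mu=0$ for all $X\in W$. By the Hahn–Banach and Riesz theorems, $X\in W$ if and only if $\mu(X)=0$ for every $\mu\perp W$. The constant $C$ may change from line to line.

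## 2. Passive Oscillator Network

Given an input $u:\mathbb R\to\mathbb R^p$, the displacements $x_i$, $i\in V$, and the output $y$ satisfy

$$
\begin{cases}
m_ix_i''+c_ix_i'+k_ix_i+\varphi(x_i)+\displaystyle\sum_{j\sim i}\kappa_{ij}(x_i-x_j)=b_i\langle\theta_i,u(t)\rangle,\\[2mm]
y(t)=a_0+\displaystyle\sum_{i\in V}a_ix_i(t).
\end{cases}
\tag{1}
$$

Mass $i$ is tied to the ground by a damper and by a spring with restoring force $k_ix+\varphi(x)$. The couplings are reciprocal, that is, $\kappa_{ij}=\kappa_{ji}$. The network is passive: the rate of change of its mechanical energy equals the input power minus $\sum_ic_ix_i'^2$. Only the readout weights $a_0$ and $a_i$ are trained. Vector outputs are handled one coordinate at a time.

**Assumption 1 (body):** Fix $B\ge1$. A *body* is a connected simple graph on a finite or countable set $V$, together with numbers $m_i,c_i,b_i,\bar k_i,\kappa_{ij}\in[1/B,B]$. Every ball $\mathcal B(i,R)$ has at most $B(1+R)^B$ vertices.

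**Assumption 2 (disorder):** The ground stiffnesses are $k_i=\bar k_i+\xi_i$. The $\xi_i$ are i.i.d., and the support $\Xi\subset[0,\infty)$ of their law is compact and infinite. The input directions $\theta_i$ are i.i.d. and independent of the $\xi_i$. The support $\Theta$ of their law lies in the unit ball and spans $\mathbb R^p$. For $p=1$, the deterministic choice $\theta_i=1$ is allowed.

**Assumption 3 (nonlinearity):** For some $0<\rho\le\infty$, the function $\varphi$ is real analytic and not identically zero on $(-\rho,\rho)$. It satisfies $\varphi(0)=\varphi'(0)=0$, and $|\varphi'|\le L:=1/(4B^3)$ on that interval. Write

$$
\varphi'(x)=\gamma x^r+O(x^{r+1}),\qquad \gamma\ne0,\quad r\ge1 .
$$

**Assumption 4 (inputs):** The admissible inputs are the $\Lambda$-Lipschitz functions $u:\mathbb R\to U$, where $\Lambda>0$ and $U\subset\mathbb R^p$ is compact. The amplitude satisfies $C_0\max_{v\in U}|v|<\rho$, where $C_0$ depends only on $B$ and is defined in Appendix A.3. In addition, either $r$ is odd, or $\langle\theta,v\rangle\ge0$ for all $\theta\in\Theta$ and $v\in U$.

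Every analytic nonlinear spring satisfies Assumption 3 once its linear part is absorbed into $k_i$ and $\rho$ is small enough. If $\Theta$ lies in the nonnegative orthant, any bounded range of inputs can be made to satisfy Assumption 4 by one offset and one rescaling. These choices are made once and do not depend on the task.

**Setting 1:** Let $K$ be the set of $\Lambda$-Lipschitz functions from $(-\infty,0]$ to $U$, with the metric $\sup_{s\le0}e^{s}|u(s)-v(s)|$. It is compact by the Arzelà–Ascoli theorem. For an admissible input $u$, let $u_t\in K$ be its history, $u_t(s)=u(t+s)$. The targets are the operators

$$
u\longmapsto\big(F(u_t)\big)_{t\in\mathbb R},\qquad F\in\mathcal C:=C(K).
$$

These are the causal time-invariant operators with fading memory of Boyd and Chua (1985). Lemma 3 shows that the steady-state displacement of each mass is such an operator, so it is written $x_i(u_t)$ with $x_i\in\mathcal C$.

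**Informal Statement of Theorem 1:** *Fix a target and an accuracy. On every body with $N$ masses, some readout with weights $O(1/N)$ attains this accuracy for all inputs and all times, with probability $1-e^{-\Omega(N)}$.*

**Informal Statement of Theorem 2:** *On every infinite body, with probability one, readouts of finitely many displacements approximate every target to every accuracy.*

## 3. Universality of the Passive Oscillator Network

Subsection 3.1 studies linear combinations of responses taken from *different* samples of the disorder. Subsection 3.2 realizes these combinations at different places within *one* sample.

### 3.1. Responses over All Stiffness Patterns

Lemmas 1 to 3 construct the steady-state response and describe its dependence on the parameters. Lemma 4 passes from weak disorder to arbitrary stiffnesses. Lemmas 5 and 6 use this freedom to obtain delays and multiplications, and Lemma 7 deduces density. The proofs are in Appendix A.

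Define the delay operators on $\mathcal C$ by $(T_aX)(u)=X(u(\cdot-a))$ for $a\ge0$. They form a contraction semigroup. It is strongly continuous because each $X$ is uniformly continuous and the inputs are $\Lambda$-Lipschitz. Let

$$
DX=\lim_{a\downarrow0}\frac{X-T_aX}{a}.
$$

For $X\in\operatorname{dom}D$, the time derivative of $X(u_t)$ is $(DX)(u_t)$. For $P=mD^2+cD$ with $m,c>0$, and for $\lambda>0$, the operator $P+\lambda:\operatorname{dom}D^2\to\mathcal C$ has the inverse

$$
G_\lambda=\int_0^\infty g_\lambda(a)\,T_a\,da,\qquad mg_\lambda''+cg_\lambda'+\lambda g_\lambda=0,\quad g_\lambda(0)=0,\quad g_\lambda'(0)=\frac1m .
\tag{2}
$$

Indeed, $P+\lambda=m(D+s_1)(D+s_2)$ with $\operatorname{Re}s_j>0$, and $(D+s_j)^{-1}=\int_0^\infty e^{-s_ja}T_a\,da$. Write $P_i=m_iD^2+c_iD$ and $\ell_\theta(u)=\langle\theta,u(0)\rangle$.

**Definition 1:** A *configuration* $\omega=(J,k,\theta)$ of a body consists of a set $J\subset V$ of free masses, a bounded family of stiffnesses $k_i\ge1/B$, and directions $\theta_i\in\Theta$, for $i\in J$. The masses outside $J$ are clamped, meaning that $x_i=0$. The configuration is *realizable* if $J=V$ and $k_i-\bar k_i\in\Xi$ for all $i$. Let $\mathcal X_J$ be the Banach space of bounded families $(x_i)_{i\in J}$ in $\mathcal C$, extended by zero outside $J$.

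**Lemma 1:** *There are constants $C,\eta,\lambda_0>0$, depending only on $B$, with the following property. Let $J$ and $k$ be as in Definition 1, and let $x_j=0$ for $j\notin J$. Suppose that on $[t_0,t]$,*

$$
m_jx_j''+c_jx_j'+(k_j+w_j)x_j+\sum_{l\sim j}\kappa_{jl}(x_j-x_l)=f_j,\qquad j\in J,
\tag{3}
$$

*where $w_j$ and $f_j$ are continuous, $|w_j|\le L$, and $x_j,x_j',f_j$ are bounded uniformly in $j$. Then, for $i\in J$,*

$$
k_ix_i(t)^2\le Ce^{-\lambda_0(t-t_0)}\sup_{j\in J}\big[k_jx_j(t_0)^2+x_j'(t_0)^2\big]+C\sum_{j\in J}e^{-\eta\operatorname{dist}(i,j)}\sup_{[t_0,t]}f_j^2 .
\tag{4}
$$

*The same bound holds if all couplings are multiplied by a number in $[0,1]$.*

**Lemma 2:** *For $w,f\in\mathcal X_J$ with $\|w\|\le L$, Eq. (3), with time derivatives read as $D$, has a unique solution $x\in\mathcal X_J$ with components in $\operatorname{dom}D^2$. It satisfies*

$$
k_i\|x_i\|^2\le C\sum_{j\in J}e^{-\eta\operatorname{dist}(i,j)}\|f_j\|^2 .
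\tag{5}
$$

*In particular, let $m,c\in[1/B,B]$, $\lambda\ge1/B$, and $w\in\mathcal C$ with $\|w\|\le L$. Then $\mathcal R(\lambda,w):=(P+\lambda+w)^{-1}$ exists, has norm at most $C\lambda^{-1/2}$, and is norm-continuous in $(m,c,w)$.*

**Lemma 3:** *For every configuration $\omega$, there is a unique response $x^\omega\in\mathcal X_J$ with $\|x^\omega\|<\rho$ and components in $\operatorname{dom}D^2$ that solves*

$$
P_ix_i+k_ix_i+\varphi(x_i)+\sum_{j\sim i}\kappa_{ij}(x_i-x_j)=b_i\ell_{\theta_i},\qquad i\in J .
\tag{6}
$$

*It has the following properties.*

*(a) $\|x_i^\omega\|\le Ck_i^{-1/2}$, and $x^\omega$ is a real analytic function of each $k_j\in[1/B,\infty)$.*

*(b) If the stiffnesses on $J'\subset J$ are all set to $H$ and $H\to\infty$, the response converges in norm to the response with $J'$ clamped.*

*(c) Consider two configured bodies with no clamped masses and all stiffnesses at most $H$. Suppose that an isomorphism from $\mathcal B(i,R)$ to $\mathcal B(\tilde\imath,R)$, with $R\ge1$, maps $i$ to $\tilde\imath$ and changes each parameter $m,c,b,k,\kappa,\theta$ by at most $\delta$. Then*

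$$
\|x_i-\tilde x_{\tilde\imath}\|\le C_H\big(\delta+e^{-\eta R/4}\big).
$$

*(d) For a realizable configuration, the solution of Eq. (1) started from rest at time $t_0$ differs from $x_i^\omega(u_t)$ by at most $Ce^{-\lambda_0(t-t_0)/2}$.*

**Remark 1:** The constants in Lemma 1 do not depend on the number of masses or on an upper bound for the stiffnesses. The coupling need not be weak. The exponential weights in the proof follow Combes and Thomas (1973).

For the rest of this subsection, fix an infinite body and define

$$
S=\overline{\operatorname{span}}\,\{x_i^\omega:\ i\in V,\ \omega\text{ realizable}\}\subset\mathcal C .
$$

**Lemma 4:** *$S$ contains $x_i^\omega$ for every configuration $\omega$, whether realizable or not.*

**Remark 2:** Analytic continuation was used to restrict the parameters of feedforward networks by Stinchcombe and White (1990) and Hornik (1993). Here it lets the readout imitate stiff and clamped masses, although the actual body has none.

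**Lemma 5:** *There are a closed subspace $W\subset S$ and numbers $m,c,b\in[1/B,B]$ and $h_0\ge1/B$ with the following properties. Put $P=mD^2+cD$. For $h\ge h_0$ and $\theta\in\Theta$, let $y_{h,\theta}$ be the response of a single mass,*

$$
Py_{h,\theta}+hy_{h,\theta}+\varphi(y_{h,\theta})=b\ell_\theta,
\tag{7}
$$

*and put $w_{h,\theta}=\varphi'(y_{h,\theta})$. Then*

$$
y_{h,\theta}\in W,\qquad \mathcal R(h,w_{h,\theta})W\subset W,
$$

*and $W\cap\operatorname{dom}D^2$ is dense in $W$.*

**Remark 3:** Lemma 5 is the step that overcomes reciprocity. Suppose that a chain is joined to one further oscillator through a mass of stiffness $H$. To first order in $1/H$, the last oscillator filters the output of the chain. Its reaction on the chain does not affect this first-order term.

**Lemma 6:** *The space $W$ is invariant under every delay $T_a$ and under multiplication by every $w_{h,\theta}$. It contains $\ell_\theta$ for all $\theta\in\Theta$.*

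**Remark 4:** The delays are recovered from sine transforms through an odd extension. This device is taken from Lanthaler et al. (2023) and from Lemma 1 of Huang et al. (2025), where it reconstructs the input history. Here it is applied to the history of an arbitrary element of $W$, so it can be used repeatedly.

**Lemma 7:** *The space $W$ is invariant under multiplication by $\ell_\theta$ for all $\theta\in\mathbb R^p$. Consequently, $S$ and the constants together span a dense subspace of $\mathcal C$.*

**Remark 5:** Generating polynomials by alternating linear filters with multiplications by the input is the classical idea behind bilinear approximation (Fliess, 1976; Sussmann, 1976).

### 3.2. A Single Random Network

Lemma 7 approximates a target with finitely many stiffness patterns. By Lemma 3(c), each pattern matters only within a finite ball and only up to a tolerance. A large random body contains many approximate copies of each one, which leads to the two theorems. In both, $x_i$ denotes the response of the random configuration. The proofs are in Appendix B.

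**Theorem 1:** *Let Assumptions 1 to 4 hold, and let $F\in\mathcal C$ and $\varepsilon>0$. There is a constant $A\ge1$, depending only on $F,\varepsilon,B,\varphi,U,\Lambda$ and the laws in Assumption 2, with the following property. For every body with $N<\infty$ masses, with probability at least $1-Ae^{-N/A}$, there are weights $|a_0|\le A$ and $|a_i|\le A/N$, $i\in V$, such that*

$$
\Big|F(u_t)-a_0-\sum_{i\in V}a_ix_i(u_t)\Big|\le\varepsilon
\tag{8}
$$

*for all admissible inputs $u$ and all $t\in\mathbb R$.*

**Remark 6:** If the displacements are measured with independent centered errors of variance $\sigma^2$, the mean squared error is at most $\varepsilon^2+A^2\sigma^2/N$. The result therefore does not rely on arbitrarily precise sensors. Since $\sum_i|a_i|\le A$, Lemma 3(d) also shows that the warm-up time from rest does not grow with $N$.

**Theorem 2:** *Let Assumptions 1 to 4 hold, and fix an infinite body. With probability one, the constants and the displacements $\{x_i\}_{i\in V}$ span a dense subspace of $\mathcal C$.*

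**Corollary 1:** *Suppose in addition that $U=[0,u_+]^p$. Let $K_0$ be the set of $\Lambda$-Lipschitz functions from $[0,T]$ to $[u_-,u_+]^p$, where $0<u_-<u_+$. Let $\Phi:K_0\to C([0,T])$ be causal and continuous. Start the network from rest at time $-t_w$, where $t_w=\sqrt p\,u_+/\Lambda$, ramp the input linearly from $0$ to $v(0)$, and then apply $v\in K_0$. Then Theorems 1 and 2 hold for the target $\Phi$, with the error measured by*

$$
\sup_{v\in K_0}\ \sup_{0\le t\le T}|\Phi(v)(t)-y(t)| .
$$

**Remark 7:** For uniformly Lipschitz inputs, Corollary 1 gives the kind of finite-horizon universality proved by Lanthaler et al. (2023), with a network that is passive, reciprocal and untrained.

## 4. Examples

### 4.1. Case 1: A Duffing Chain

Consider a chain of $N$ unit masses that all receive the same force, as they do when their common support is shaken:

$$
x_i''+x_i'+(1+\xi_i)x_i+x_i^3+\sum_{j\sim i}(x_i-x_j)=u(t).
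$$

Let $\xi_i$ be uniform on $[0,10^{-3}]$. Assumptions 1 to 3 hold with $B=2$ and $\rho=1/10$. Theorem 1 applies to inputs with values in $[0,u_+]$, for any fixed $u_+<\rho/C_0$. Thus a manufacturing tolerance of $0.1\%$ makes long chains universal.

### 4.2. Case 2: Pendula with Several Inputs

Consider pendula with torsion springs on a connected subgraph of $\mathbb Z^3$. Here $\varphi(x)=g(\sin x-x)$, and the linear part $gx$ of the gravitational torque is included in $k_ix$. If $0<g\le L/2$, then $\rho=\infty$ and the input amplitude is unrestricted. Let each pendulum be undriven with probability $0.9$, and otherwise receive one of the $p$ input channels at random. Both theorems apply to every compact $U\subset[0,\infty)^p$.

### 4.3. Case 3: Networks That Are Not Universal

Nonlinearity, disorder and the sign condition in Assumption 4 cannot simply be dropped.

- If $\varphi=0$, every readout is affine in $u$.
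- If $m_i,c_i,b_i,k_i,\theta_i$ do not depend on $i$, uniqueness in Lemma 3 forces all masses to move together. The readouts then span at most two dimensions, whatever $N$ is. This is what happens to Case 1 without disorder.
- If $\varphi$ is odd and $U=[-u_+,u_+]$, every response is odd in $u$. No sequence of readouts then converges to $F(u)=u(0)^2$.

## 5. Conclusions

Large connected networks of damped nonlinear oscillators become universal reservoirs under arbitrarily weak stiffness disorder with infinitely many possible values. Active elements, directed couplings, trained mechanical parameters and nonlinear readouts are all unnecessary. The approximation holds over an infinite time horizon and tolerates independent sensor noise.

The constant $A$ in Theorem 1 comes from analytic continuation and compactness. No rate in $\varepsilon$ is claimed, and $A$ may be very large. The proof also does not cover disorder with finitely many values, forcing at a single mass, or nonlinear coupling springs such as those simulated by Hauser et al. (2011).

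## Appendix A. Proofs for the Lemmas in Section 3.1

### A.1. Proof of Lemma 1

**Proof:** Put $\alpha=1/(2B^2)$, so that $c_j\ge2\alpha m_j$. For $j\in J$, define

$$
z_j=x_j'+\alpha x_j,\qquad Q_j=m_jx_j'^2+k_jx_j^2,\qquad e_j=\tfrac12m_jz_j^2+\tfrac12\big[k_j+\alpha(c_j-\alpha m_j)\big]x_j^2 .
$$

Set these quantities to zero for $j\notin J$. Then $x_j^2+z_j^2+e_j\le CQ_j$, with $C$ depending only on $B$. Direct differentiation gives

$$
(m_jx_j''+c_jx_j'+k_jx_j)z_j=e_j'+(c_j-\alpha m_j)x_j'^2+\alpha k_jx_j^2\ge e_j'+\alpha Q_j .
$$

Since $|x_jx_j'|\le BQ_j/2$ and $x_j^2\le BQ_j$, the choice of $L$ gives

$$
|w_jx_jz_j|\le L(B/2+\alpha B)Q_j\le\alpha Q_j/2 .
$$

Fix $i\in J$ and $0<\eta\le1$. Put $\chi_j=e^{-\eta\operatorname{dist}(i,j)}$ and $\chi_{jl}=(\chi_j+\chi_l)/2$. Polynomial growth bounds $\sum_j\chi_j$ in terms of $B$ and $\eta$, which justifies the summations and termwise differentiations below.

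Multiply equation $j$ by $\chi_jz_j$ and sum over $j$. The edge $\{j,l\}$ contributes

$$
\begin{aligned}
\kappa_{jl}(x_j-x_l)(\chi_jz_j-\chi_lz_l)
={}&\kappa_{jl}\chi_{jl}\Big[\tfrac12\big((x_j-x_l)^2\big)'+\alpha(x_j-x_l)^2\Big]\\
&+\tfrac12\kappa_{jl}(\chi_j-\chi_l)(x_j-x_l)(z_j+z_l).
\end{aligned}
$$

The last term is at most $C\eta(\chi_jQ_j+\chi_lQ_l)$ in absolute value. Define

$$
E=\sum_j\chi_je_j+\tfrac12\sum_{\{j,l\}}\kappa_{jl}\chi_{jl}(x_j-x_l)^2 .
$$

The degrees are bounded in terms of $B$. Hence $\tfrac12k_ix_i^2\le E\le C\sum_j\chi_jQ_j$, and

$$
E'\le-(\alpha/2-C\eta)\sum_j\chi_jQ_j+\sum_{j\in J}\chi_jf_jz_j .
$$

Choose $\eta$ with $C\eta\le\alpha/8$, and use $f_jz_j\le\alpha Q_j/8+Cf_j^2$. This gives $E'\le-\lambda_0E+C\sum_j\chi_jf_j^2$, and integration proves Eq. (4). No positive lower bound on the couplings was used. ∎

### A.2. Proof of Lemma 2

**Proof:** Let $\mathbf G$ act on $\mathcal X_J$ by $(\mathbf Gx)_i=(P_i+1)^{-1}x_i$. By Eq. (2), the operators $D^n(P_i+1)^{-1}$, $n=0,1,2$, are bounded uniformly in $i$. Define the bounded operator

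$$
(\mathbf M_kx)_i=(k_i-1)x_i+\sum_{j\sim i}\kappa_{ij}(x_i-x_j).
$$

Equation (3) is equivalent to $x+\mathbf G(\mathbf M_k+w)x=\mathbf Gf$. Any solution lies in the range of $\mathbf G$, so its time derivatives are uniformly bounded. Apply Lemma 1 along each input and let $t_0\to-\infty$. This proves Eq. (5) and uniqueness.

For existence, consider $\mathbf L_\tau=I+\tau\mathbf G(\mathbf M_k+w)$ for $\tau\in[0,1]$. If $\mathbf L_\tau x=v$, then $x-v$ solves Eq. (3) with stiffnesses $1-\tau+\tau k_i\ge1/B$, couplings $\tau\kappa_{ij}$, perturbation $\tau w$, and forcing $-\tau(\mathbf M_k+w)v$. The estimate just proved gives $\|x\|\le C'\|\mathbf L_\tau x\|$, with $C'$ independent of $\tau$. Therefore, if $\mathbf L_\tau$ is invertible, a Neumann series shows that $\mathbf L_{\tau'}$ is invertible whenever $|\tau'-\tau|$ is below a fixed positive number. Since $\mathbf L_0=I$, the operator $\mathbf L_1$ is invertible.

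For a single mass, Eq. (5) gives $\|\mathcal R(\lambda,w)\|\le C\lambda^{-1/2}$. Continuity follows from

$$
\mathcal R(\lambda,w)=\big[I+G_1(\lambda-1+w)\big]^{-1}G_1,
$$

because the kernel of $G_1$ depends continuously on $(m,c)$ in $L^1(0,\infty)$. ∎

### A.3. Proof of Lemma 3

**Proof:** Put $\bar u=\max_{v\in U}|v|$. By Lemma 1, there is $C_0=C_0(B)$ such that $|x_i|\le C_0\bar u$ for every solution of Eq. (3) with $|f_j|\le B\bar u$ that either starts from rest or has bounded state over the whole past. This is the constant in Assumption 4.

For $\|x\|,\|\tilde x\|<\rho$,

$$
\varphi(x)-\varphi(\tilde x)=w\,(x-\tilde x),\qquad w=\int_0^1\varphi'\big(\tilde x+\tau(x-\tilde x)\big)d\tau,\qquad\|w\|\le L .
\tag{A.1}
$$

Let $f_i=b_i\ell_{\theta_i}$. For $\sigma\in[0,1]$, consider

$$
x+\mathbf G\big(\mathbf M_kx+\varphi(x)-\sigma f\big)=0,\qquad\|x\|<\rho .
\tag{A.2}
$$

By Eqs. (A.1) and (5), a solution $x^\sigma$ is unique and satisfies $\|x^\sigma\|\le C_0\bar u<\rho$. Moreover, $\|x^\sigma-x^{\sigma'}\|\le C|\sigma-\sigma'|$. Hence the set of $\sigma$ for which a solution exists is closed, and it contains $0$.

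The left side of Eq. (A.2) is analytic in $(x,k,\sigma)$, because $\varphi$ satisfies uniform Cauchy estimates on compact subintervals of $(-\rho,\rho)$. Its derivative in $x$ is the invertible operator $\mathbf L_1$ of Appendix A.2, with $w=\varphi'(x)$. By the analytic implicit function theorem in Banach spaces, solutions persist under small parameter changes and depend analytically on the parameters. The set of $\sigma$ is therefore also open, so a solution exists at $\sigma=1$.

(a) Analyticity has just been shown. The bound follows from Eqs. (5) and (A.1) with $\tilde x=0$.

(b) By (a), the displacements on $J'$ are $O(H^{-1/2})$. On $J\setminus J'$, the response thus solves the clamped equations with additional forces of size $O(H^{-1/2})$. Equations (A.1) and (5) give the claim.

(c) Identify the two balls. Both responses and their first two time derivatives are bounded by a constant $C_H$, by Eq. (A.2). Restrict $x-\tilde x$ to $J=\mathcal B(i,R-1)$ and extend it by zero. It solves Eq. (3) on the first body. The forcing has norm at most $C_H\delta$, plus at most $C_H$ at the vertices at distance $R-1$ from $i$. Equation (5) gives

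$$
\|x_i-\tilde x_{\tilde\imath}\|^2\le C_H\big(\delta^2+(1+R)^Be^{-\eta R}\big),
$$

which implies (c).

(d) While the solution from rest satisfies $\sup_i|x_i|<\rho$, it also satisfies $\sup_i|x_i|\le C_0\bar u$, and its velocities stay bounded by Eq. (1). It therefore exists for all $t\ge t_0$. Its difference from the steady-state response solves Eq. (3) with $f=0$, so Eq. (4) applies. ∎

### A.4. Proof of Lemma 4

**Proof:** Fix $\mu\perp S$, a mass $i$, and directions $\theta\in\Theta^V$. Write $\psi(k)=\mu\big(x_i^{(V,k,\theta)}\big)$. For a finite set $I\subset V$, consider the following claim: $\psi(k)=0$ whenever $k_j\ge1/B$ for $j\in I$ and $k_j\in\bar k_j+\Xi$ for $j\notin I$.

The claim holds for $I=\emptyset$ by the definition of $S$. Suppose that it holds for $I$, and take $j\notin I$. With the other stiffnesses fixed, $\psi$ is analytic in $k_j\in[1/B,\infty)$ by Lemma 3(a). It vanishes on the infinite compact set $\bar k_j+\Xi$, which has an accumulation point. It therefore vanishes identically, and the claim holds for $I\cup\{j\}$.

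Taking $I=\mathcal B(i,R)$ and letting $R\to\infty$ in Lemma 3(c) gives $\psi(k)=0$ for every bounded family $k_j\ge1/B$. Lemma 3(b) extends this to configurations with clamped masses. Since $\mu\perp S$ was arbitrary, the lemma follows. ∎

### A.5. Proof of Lemma 5

**Proof:** An infinite, connected, locally finite graph contains a geodesic ray, by König's lemma. Label its vertices $1,2,\dots$. Two of them are adjacent only if they are consecutive. Put $d_j=\sum_{l\sim j}\kappa_{jl}$, and call $k_j+d_j$ the *total stiffness* of mass $j$. Every total stiffness of at least $h_0:=1/B+\sup_jd_j$ is allowed in a configuration.

Let $E_n$ be the set of displacements $x_n^\omega$ over all configurations with $J\subset\{1,\dots,n\}$. Let $W_n$ be its closed span. Then $0\in E_n\subset\operatorname{dom}D^2$, and $W_n\subset S$ by Lemma 4.

Fix $h\ge h_0$ and $\theta\in\Theta$. Let $y_j\in E_j$ be the response when only mass $j$ is free, with total stiffness $h$ and direction $\theta$. Put

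$$
\mathcal R_j=\big(P_j+h+\varphi'(y_j)\big)^{-1}.
$$

*Step 1: $\mathcal R_{n+2}W_n\subset W_{n+2}$.* Take $X\in E_n$ and a configuration that produces it. Free the masses $n+1$ and $n+2$ as well. Give them total stiffnesses $H$ and $h$, respectively, and direction $\theta$. Denote the response by $x^H$, and put $\kappa=\kappa_{n,n+1}$ and $\kappa'=\kappa_{n+1,n+2}$.

Clamping mass $n+1$ separates mass $n+2$ from the other free masses. Lemma 3(b) therefore gives, as $H\to\infty$,

$$
x_n^H\to X,\qquad x_{n+1}^H\to0,\qquad x_{n+2}^H\to y_{n+2}.
$$

The equation of mass $n+1$ reads $x_{n+1}^H=(P_{n+1}+H)^{-1}Z_H$, where

$$
Z_H=b_{n+1}\ell_\theta+\kappa x_n^H+\kappa'x_{n+2}^H-\varphi(x_{n+1}^H)\ \longrightarrow\ Z:=b_{n+1}\ell_\theta+\kappa X+\kappa'y_{n+2}.
$$

Subtract the equation of $y_{n+2}$ from that of $x_{n+2}^H$, and use Eq. (A.1). This gives

$$
H\big(x_{n+2}^H-y_{n+2}\big)=\kappa'\,\mathcal R^H\,H(P_{n+1}+H)^{-1}Z_H,
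\tag{A.3}
$$

where $\mathcal R^H=(P_{n+2}+h+w_H)^{-1}$ and $w_H\to\varphi'(y_{n+2})$.

Put $G=(P_{n+2}+h)^{-1}$, so that $\mathcal R^H=(I-\mathcal R^Hw_H)G$. Since $G$ commutes with $D$,

$$
G\,H(P_{n+1}+H)^{-1}=G-(P_{n+1}G)(P_{n+1}+H)^{-1}.
$$

The operator $P_{n+1}G$ is bounded, and $\|(P_{n+1}+H)^{-1}\|\le CH^{-1/2}$. Hence $\mathcal R^HH(P_{n+1}+H)^{-1}\to\mathcal R_{n+2}$ in operator norm.

The left side of Eq. (A.3) lies in $W_{n+2}$, so $\mathcal R_{n+2}Z\in W_{n+2}$. Subtracting the same conclusion for $X=0$ gives $\mathcal R_{n+2}X\in W_{n+2}$. Linearity and continuity extend this to all $X\in W_n$.

*Step 2: $W_n\subset W_{n+2}$.* For any single mass, any $X\in\operatorname{dom}D^2$ and any $\|w\|\le L$, Lemma 2 gives

$$
\|\lambda\mathcal R(\lambda,w)X-X\|=\|\mathcal R(\lambda,w)(P+w)X\|\le C\lambda^{-1/2}\big(\|PX\|+L\|X\|\big).
\tag{A.4}
$$

Thus $h\mathcal R_{n+2}X\to X$ as $h\to\infty$ for every $X\in E_n$. Step 1 now gives the inclusion.

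*Step 3: the space $W$.* Let $W$ be the closure of the increasing union $W_1\cup W_3\cup\cdots$. Then $W\subset S$, and $W\cap\operatorname{dom}D^2$ is dense in $W$.

Choose odd indices $j\to\infty$ along which $(m_j,c_j,b_j)$ converges to some $(m,c,b)$. This choice does not depend on $h$ or $\theta$. Each $y_j$ is the response of a one-mass body with stiffness $h$. Hence $y_j\to y_{h,\theta}$ by Lemma 3(c), and $\mathcal R_j\to\mathcal R(h,w_{h,\theta})$ by Lemma 2. It follows that $y_{h,\theta}\in W$.

If $X\in W_n$ with $n$ odd, Steps 1 and 2 give $\mathcal R_jX\in W$ for all odd $j>n$. Passing to the limit in $j$, and then to the closure, gives $\mathcal R(h,w_{h,\theta})W\subset W$. ∎

### A.6. Proof of Lemma 6

**Proof:** Fix $\theta\in\Theta$, and abbreviate $y_h=y_{h,\theta}$ and $w_h=w_{h,\theta}$. Let $X\in W$ and $\mu\perp W$.

*Step 1: the stiffness can be varied with $w_h$ held fixed.* The map $\lambda\mapsto\mathcal R(\lambda,w_h)$ is a resolvent, so it is analytic on $[1/B,\infty)$. For $\lambda$ near $h$,

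$$
\mathcal R(\lambda,w_h)=\sum_{n\ge0}(h-\lambda)^n\,\mathcal R(h,w_h)^{n+1}.
$$

Every term preserves $W$ by Lemma 5. The analytic function $\mu(\mathcal R(\lambda,w_h)X)$ therefore vanishes near $h$, and hence everywhere. Thus

$$
\mathcal R(\lambda,w_h)W\subset W\qquad\text{for all }\lambda\ge1/B\text{ and }h\ge h_0 .
\tag{A.5}
$$

As $h\to\infty$, Lemma 3(a) and $\varphi'(0)=0$ give $\|w_h\|\to0$. Therefore $G_\lambda W\subset W$ for all $\lambda\ge1/B$.

*Step 2: delays.* Put $\beta=c/(2m)$. For $\lambda>m\beta^2$, the kernel in Eq. (2) is

$$
g_\lambda(a)=\frac{e^{-\beta a}\sin(\nu a)}{m\nu},\qquad\nu=\sqrt{\lambda/m-\beta^2}.
\tag{A.6}
$$

Since $\mu(G_\lambda X)=0$,

$$
\int_0^\infty e^{-\beta a}\mu(T_aX)\sin(\nu a)\,da=0
$$

for all large $\nu$. The function $a\mapsto\mu(T_aX)$ is bounded and continuous. The integral is therefore holomorphic in the strip $|\operatorname{Im}\nu|<\beta$, and it vanishes for all real $\nu$.

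Consequently, the odd extension of $e^{-\beta a}\mu(T_aX)$ is an integrable function with zero Fourier transform. It follows that $\mu(T_aX)=0$ for all $a>0$. This proves $T_aW\subset W$.

*Step 3: multiplications.* Since $W$ is closed and invariant under delays, $D$ maps $W\cap\operatorname{dom}D$ into $W$. Hence $P$ maps $W\cap\operatorname{dom}D^2$ into $W$. By Eq. (A.5), the element $Y=\mathcal R(\lambda,w_h)X$ lies in $W\cap\operatorname{dom}D^2$, and so

$$
w_hY=X-(P+\lambda)Y\in W .
$$

If $X\in W\cap\operatorname{dom}D^2$, then $\lambda Y\to X$ as $\lambda\to\infty$ by Eq. (A.4). Thus $w_hX\in W$. Such $X$ are dense in $W$, so $w_hW\subset W$.

Finally, $b\ell_\theta-\varphi(y_h)=(P+h)y_h\in W$. Letting $h\to\infty$ gives $\ell_\theta\in W$. ∎

### A.7. Proof of Lemma 7

**Proof:** Keep the notation of Appendix A.6. Let $h$ be large, and let $\nu$ be given by Eq. (A.6) with $\lambda=h$. The function

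$$
q_h(a)=mg_h'(a)+cg_h(a)=e^{-\beta a}\Big(\cos\nu a+\frac\beta\nu\sin\nu a\Big)
$$

satisfies $q_h(0)=1$ and $q_h'=-hg_h$. For $u\in K$, integration by parts gives

$$
(hG_h\ell_\theta)(u)=\ell_\theta(u)-\int_0^\infty q_h(a)\langle\theta,u'(-a)\rangle\,da .
$$

Since $|u'|\le\Lambda$ almost everywhere, the integral is bounded uniformly in $u$ and in large $h$. For each fixed $u$, it tends to zero as $h\to\infty$ by the Riemann–Lebesgue lemma.

By Eq. (7), $hy_h=b\,hG_h\ell_\theta-hG_h\varphi(y_h)$. Since $\varphi(x)=O(x^2)$, Lemmas 2 and 3(a) give

$$
\|hG_h\varphi(y_h)\|\le Ch^{1/2}\|y_h\|^2\le Ch^{-1/2}.
$$

Thus $hy_h\to b\ell_\theta$ pointwise on $K$, with a uniform bound. By Assumption 3, the same type of convergence holds in

$$
h^rw_h\longrightarrow\gamma b^r\ell_\theta^{\,r}.
$$

For $X\in W$ and $\mu\perp W$, Lemma 6 gives $\mu(h^rw_hX)=0$. Dominated convergence then gives $\mu(\ell_\theta^{\,r}X)=0$. Hence $W$ is invariant under multiplication by every polynomial in $\ell_\theta^{\,r}$.

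By Assumption 4, the map $s\mapsto s^r$ is injective on the compact set $\{\langle\theta,v\rangle:v\in U\}$. By the Weierstrass theorem, $\ell_\theta$ is therefore a uniform limit of polynomials in $\ell_\theta^{\,r}$, and so $\ell_\theta W\subset W$. Since $\Theta$ spans $\mathbb R^p$, both $\ell_\theta\in W$ and $\ell_\theta W\subset W$ hold for all $\theta\in\mathbb R^p$.

For $n\ge1$, $0\le a_1\le\dots\le a_n$ and $v_1,\dots,v_n\in\mathbb R^p$, the space $W$ thus contains

$$
T_{a_1}\Big(\ell_{v_1}T_{a_2-a_1}\big(\ell_{v_2}\cdots T_{a_n-a_{n-1}}\ell_{v_n}\big)\Big):\quad u\longmapsto\prod_{j=1}^n\langle v_j,u(-a_j)\rangle .
$$

These products and the constants span an algebra that separates the points of $K$. The Stone–Weierstrass theorem and the inclusion $W\subset S$ complete the proof. ∎

## Appendix B. Proofs for the Theorems and Corollary in Section 3.2

### B.1. Proof of Theorem 1

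**Proof:** A *rooted body* is a body $\mathcal N$ with a distinguished mass $o$, considered up to isomorphism. Let $O(\mathcal N,o;R,\delta)$ be the set of rooted bodies $(\mathcal N',o')$ that admit a root-preserving isomorphism $\iota:\mathcal B(o,R)\to\mathcal B(o',R)$ changing every parameter by less than $\delta$.

These sets generate the local topology on rooted networks, which is metrizable (Aldous and Lyons, 2007). The space of rooted bodies is compact by a diagonal argument. Indeed, each radius allows finitely many ball shapes, the parameters lie in a compact interval, and Assumption 1 passes to limits. The infinite bodies form a closed subset, since they are exactly those with vertices at every distance from the root.

*Step 1: a local construction.* Let $(\mathcal N,o)$ be infinite. By Lemma 7, there are masses $i_1,\dots,i_n$, realizable configurations $\omega_1,\dots,\omega_n$, and numbers $\beta_0,\dots,\beta_n$ such that

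$$
\Big\|F-\beta_0-\sum_{l=1}^n\beta_lx_{i_l}^{\omega_l}\Big\|\le\frac\varepsilon2 .
\tag{B.1}
$$

Put $\varepsilon'=\varepsilon/(2+2\sum_l|\beta_l|)$ and $H=B+\max\Xi$. Choose $R_0$ and $\delta>0$ with $C_H(2\delta+e^{-\eta R_0/4})\le\varepsilon'$. Set

$$
R=R_0+\max_l\operatorname{dist}(o,i_l),\qquad O=O(\mathcal N,o;R,\delta).
$$

For $(\mathcal N',o')\in O$, fix an isomorphism $\iota$ as above. Let $\mathcal E_l(o')$ be the event that, for every $j\in\mathcal B(o,R)$, the variables $\xi_{\iota(j)}$ and $\theta_{\iota(j)}$ are within $\delta$ of the values that $\omega_l$ assigns to $j$. These values lie in the supports $\Xi$ and $\Theta$. Hence $\mathcal E_l(o')$ has a probability $\pi_l>0$ that does not depend on $(\mathcal N',o')$.

The map $\iota$ restricts to an isomorphism between the balls of radius $R_0$ around $i_l$ and $\iota(i_l)$. On $\mathcal E_l(o')$, Lemma 3(c) therefore gives

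$$
\big\|x_{\iota(i_l)}-x_{i_l}^{\omega_l}\big\|\le\varepsilon' .
\tag{B.2}
$$

*Step 2: finitely many constructions suffice.* By compactness, finitely many such sets $O_1,\dots,O_M$ cover all infinite rooted bodies. They also cover all rooted bodies with more than some number $N_0$ of masses. Otherwise, a sequence of uncovered rooted bodies with sizes tending to infinity would have an uncovered limit. That limit would be infinite, by connectedness and the growth bound, which is a contradiction.

*Step 3: counting copies.* Let a body $\mathcal N'$ have $N>N_0$ masses. One of the sets $O_1,\dots,O_M$ contains $(\mathcal N',o')$ for at least $N/M$ roots $o'$. Use the data of Step 1 for this set. A greedy selection among these roots yields

$$
N_1\ge\frac{N}{MB(1+2R)^B}
$$

roots whose balls of radius $R$ are disjoint. For fixed $l$, the events $\mathcal E_l(o')$ at these roots are independent.

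Let $I_l$ be the set of masses $\iota(i_l)$ belonging to the roots at which $\mathcal E_l$ occurs. By Chernoff's inequality, $|I_l|\ge\pi_lN_1/2$ for all $l$, except with probability at most $\sum_le^{-\pi_lN_1/8}$. On this event, take the readout

$$
\beta_0+\sum_{l=1}^n\frac{\beta_l}{|I_l|}\sum_{i\in I_l}x_i .
$$

By Eqs. (B.1) and (B.2), it is within $\varepsilon$ of $F$ in $\mathcal C$. This is Eq. (8), because $u_t\in K$ for every admissible $u$ and every $t$. Each mass receives a weight of absolute value at most $\sum_l2|\beta_l|/(\pi_lN_1)$.

All the constants come from the finite list $O_1,\dots,O_M$. A single sufficiently large $A$ therefore gives the stated bounds for every $N>N_0$. Enlarging $A$ until $Ae^{-N_0/A}\ge1$ makes the statement trivial for $N\le N_0$. ∎

### B.2. Proof of Theorem 2

**Proof:** Fix $F$ and $\varepsilon$, and take the cover $O_1,\dots,O_M$ from Appendix B.1. One of these sets contains infinitely many rootings of the given body. Among them are infinitely many roots with disjoint balls of radius $R$.

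For each $l$, the events $\mathcal E_l$ at these roots are independent and have the same positive probability. Almost surely, at least one of them occurs. Equations (B.1) and (B.2) then give a finite readout within $\varepsilon$ of $F$.

The space $\mathcal C$ is separable. Intersecting these probability-one events over a countable dense set of targets and over $\varepsilon=1,1/2,1/3,\dots$ proves the theorem. ∎

### B.3. Proof of Corollary 1

**Proof:** Extend $v\in K_0$ to an admissible input $\tilde v$ that is zero before $-t_w$, follows the ramp on $[-t_w,0]$, and is constant after $T$. The map $(v,t)\mapsto\tilde v_t$ is continuous from the compact space $K_0\times[0,T]$ to $K$.

Since $u_->0$, the history $\tilde v_t$ vanishes exactly on $(-\infty,-t_w-t]$. It therefore determines both $t$ and $v|_{[0,t]}$. By causality, the formula $F(\tilde v_t)=\Phi(v)(t)$ defines a function on the image of this map. The function is continuous, because a continuous surjection between compact Hausdorff spaces is a quotient map. By the Tietze theorem, it extends to some $F\in\mathcal C$.

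By Lemma 1, the steady-state response to $\tilde v$ vanishes before $-t_w$, so it coincides with the solution started from rest. Applying Theorems 1 and 2 to $F$ completes the proof. ∎
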